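\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the strong convergence of a Krasnosel'ski\v{\i}-Mann-type
algorithm for countably many nonexpansive operators in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We give a short, self-contained proof of the theorem of
Bo\c{t} and Meier on the strong convergence of a Tikhonov regularized
Krasnosel'ski\v{\i}-Mann algorithm to the common fixed point of minimum norm of a
sequence of nonexpansive operators. The proof rests on the inequality
$\limsup_n\|x_n-p\|^2+\liminf_n\|x_n\|^2\le\|p\|^2$, which the iterates satisfy for
every common fixed point $p$. This one inequality shows that the iterates are bounded,
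turns a weak cluster point into their strong limit, and identifies that limit. Neither
the projection theorem nor a variational inequality is needed. By a separate argument we
show that the bounded variation of the relaxation parameters can be removed from the
hypotheses.

\section{Introduction}

Throughout, $\mathcal H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its
inner product and $\|\cdot\|$ is its norm. The \emph{Krasnosel'ski\v{\i}-Mann algorithm}
$x_{n+1}=x_n+\lambda_n(Tx_n-x_n)$ approximates a fixed point of a nonexpansive operator
$T$, but in general only weakly (see \cite{BC}). The convergence becomes strong if,
before each step, the iterate is multiplied by a factor $\beta_n$ which tends slowly to
$1$ (see \cite{YZL,BCM}). Bo\c{t} and Meier \cite{BM} extended this method to a sequence
$(T_n)_{n\ge0}$ of nonexpansive operators:
\begin{equation}\label{alg}
x_{n+1}=\beta_nx_n+\lambda_n\bigl(T_n(\beta_nx_n)-\beta_nx_n\bigr)\quad\forall n\ge0.
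\end{equation}
Their main result, \cite[Theorem~1]{BM}, gives conditions under which $x_n-T_nx_n\to0$
and $(x_n)_{n\ge0}$ converges strongly to the element of minimum norm of the set $S$ of
common fixed points.

The proof in \cite{BM} follows the usual plan for Halpern-type methods (see \cite{W,X}
and \cite[Theorem~30.1]{BC}). It shows first that the iterates are bounded, and then
that the residuals vanish. Next it introduces the projection $\bar x$ of $0$ onto $S$
and uses its variational characterization to prove, by contradiction, that
$\limsup_n\langle-\bar x,x_n-\bar x\rangle\le0$. Finally it applies a lemma of Xu
\cite[Lemma~2.5]{X} to a recursion for $\|x_n-\bar x\|^2$. The quantitative analyses in
\cite{DP,C1,C2} are modelled on these steps. For a single operator, Cheval, Kohlenbach
and Leu\c{s}tean \cite{CKL} gave another proof, by reduction to the modified Halpern
iteration, whose convergence is established in \cite{CP} by means of Banach limits.

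In this article we do not fix the limit in advance. We start from the observation that
\begin{equation}\label{pyth}
\limsup_{n\to+\infty}\|x_n-p\|^2+\liminf_{n\to+\infty}\|x_n\|^2\le\|p\|^2
\quad\forall p\in S.
\end{equation}
This Pythagorean inequality comes from expanding one square, and it requires no previous
knowledge of the iterates, not even their boundedness. As it holds for \emph{every}
$p\in S$, we may take for $p$ a weak cluster point of the iterates. In this way
\eqref{pyth} replaces all the steps listed above except the one on the residuals.
Section~\ref{sec2} contains the complete proof. Section~\ref{sec3}, which is not needed
for it, removes one of the hypotheses.

\section{A short convergence proof for the Krasnosel'ski\v{\i}-Mann-type algorithm}
\label{sec2}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An operator
$T:\mathcal H\to\mathcal H$ is nonexpansive if it is $1$-Lipschitz continuous, and
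$\operatorname{Fix}T$ is its set of fixed points. By $\operatorname P_S(0)$ we mean the
unique element of minimum norm of $S$; its existence and uniqueness will come out of the
proof. The only theorem we use without proof is that every bounded sequence in
$\mathcal H$ has a weakly convergent subsequence.

We first record what happens when a linear recursion is iterated. This is the elementary
special case of \cite[Lemma~2.5]{X} in which all errors are summable.

\begin{lemma}\label{rec}
Let $q_n\in[0,1]$ and $\epsilon_n\ge0$ satisfy $\sum_{n\ge0}(1-q_n)=+\infty$ and
$\sum_{n\ge0}\epsilon_n<+\infty$. If the real numbers $u_n$ satisfy
$u_{n+1}\le q_nu_n+\epsilon_n$ for all large $n$, then $\limsup_n u_n\le0$.
\end{lemma}

\begin{proof}
For large $m$ and $n\ge m$ we have
$u_{n+1}\le q_m\cdots q_n\,u_m+\sum_{k=m}^n\epsilon_k$, where
$0\le q_m\cdots q_n\le\exp\bigl(-\sum_{k=m}^n(1-q_k)\bigr)$.
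Let $n\to+\infty$ and then $m\to+\infty$.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{key}
Let $\beta_n\in[0,1]$ satisfy $\beta_n\to1$ and $\sum_{n\ge0}(1-\beta_n)=+\infty$.
Let $p\in\mathcal H$, and let $(x_n)_{n\ge0}$ be a sequence in $\mathcal H$ with
$\|x_{n+1}-p\|\le\|\beta_nx_n-p\|$ for all $n\ge0$. Then
\[
\limsup_{n\to+\infty}\|x_n-p\|^2+\liminf_{n\to+\infty}\|x_n\|^2\le\|p\|^2 .
\]
\end{lemma}

\begin{proof}
Take any real number $\rho<\liminf_n\|x_n\|^2$, possibly negative, and set
$u_n:=\|x_n-p\|^2-\|p\|^2+\rho$. Expanding the square gives
\[
u_{n+1}\le\|\beta_nx_n-p\|^2-\|p\|^2+\rho
=\beta_nu_n+(1-\beta_n)\bigl(\rho-\beta_n\|x_n\|^2\bigr).
\]
Since $\beta_n\to1$, the last term is nonpositive for large $n$. Lemma~\ref{rec} with
$\epsilon_n=0$ yields $\limsup_n\|x_n-p\|^2+\rho\le\|p\|^2$. Now take the supremum over
$\rho$.
\end{proof}

\begin{theorem}[Bo\c{t} and Meier {\cite[Theorem~1]{BM}}]\label{main}
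Let $T_n:\mathcal H\to\mathcal H$, $n\ge0$, be nonexpansive, and assume that
$S:=\bigcap_{n\ge0}\operatorname{Fix}T_n$ is nonempty. Let $(x_n)_{n\ge0}$ be generated
by \eqref{alg} from some $x_0\in\mathcal H$, where
\begin{itemize}
\item[(i)] $\beta_n\in(0,1]$, $\beta_n\to1$, $\sum_{n\ge0}(1-\beta_n)=+\infty$ and
$\sum_{n\ge0}|\beta_{n+1}-\beta_n|<+\infty$;
\item[(ii)] $\lambda_n\in(0,1]$, $\liminf_n\lambda_n>0$ and
$\sum_{n\ge0}|\lambda_{n+1}-\lambda_n|<+\infty$;
\item[(iii)] $\sum_{n\ge0}\|T_{n+1}(\beta_nx_n)-T_n(\beta_nx_n)\|<+\infty$.
\end{itemize}
Then $\|x_n-T_nx_n\|\to0$. Assume further that, for every subsequence
$(x_{n_k})_{k\ge0}$ and every $z\in\mathcal H$,
\begin{equation}\label{asym}
x_{n_k}\rightharpoonup z\ \text{ and }\ x_{n_k}-T_{n_k}x_{n_k}\to0
\quad\Longrightarrow\quad z\in S.
\end{equation}
Then $x_n\to\operatorname P_S(0)$.
\end{theorem}

\begin{proof}
Set $y_n:=\beta_nx_n$ and $U_n:=(1-\lambda_n)\operatorname{Id}+\lambda_nT_n$, so that
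$x_{n+1}=U_ny_n$. The operator $U_n$ is nonexpansive and fixes every $p\in S$. Hence
$\|x_{n+1}-p\|\le\|\beta_nx_n-p\|$, and Lemma~\ref{key} gives \eqref{pyth}. In
particular $(x_n)_{n\ge0}$ is bounded. So is $(T_ny_n-y_n)_{n\ge0}$, because
$\|T_ny_n-y_n\|\le2\|y_n-p\|$ for $p\in S$.

Next we show that the residuals vanish. We have
\begin{align*}
y_{n+1}-y_n&=\beta_{n+1}(x_{n+1}-x_n)+(\beta_{n+1}-\beta_n)x_n,\\
U_{n+1}y_n-U_ny_n&=\lambda_{n+1}(T_{n+1}y_n-T_ny_n)
+(\lambda_{n+1}-\lambda_n)(T_ny_n-y_n).
\end{align*}
Of the four terms on the right, the last three have summable norms, by (i), (iii) and
(ii), respectively. If $\epsilon_n$ denotes the sum of these three norms, then
\[
\|x_{n+2}-x_{n+1}\|\le\|y_{n+1}-y_n\|+\|U_{n+1}y_n-U_ny_n\|
\le\beta_{n+1}\|x_{n+1}-x_n\|+\epsilon_n .
\]
Thus $\|x_{n+1}-x_n\|\to0$ by Lemma~\ref{rec}. Since
$\|x_{n+1}-U_nx_n\|\le\|y_n-x_n\|$, we get
\[
\lambda_n\|x_n-T_nx_n\|=\|x_n-U_nx_n\|\le\|x_n-x_{n+1}\|+(1-\beta_n)\|x_n\|\to0,
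\]
and the first assertion follows from $\liminf_n\lambda_n>0$.

Finally, assume \eqref{asym}. Choose a subsequence such that
$\|x_{n_k}\|\to\liminf_n\|x_n\|$ and $x_{n_k}\rightharpoonup z$ for some
$z\in\mathcal H$. Then $z\in S$ by \eqref{asym}. Moreover, $\|z\|\le\liminf_n\|x_n\|$,
by the Cauchy-Schwarz inequality and $\|z\|^2=\lim_k\langle x_{n_k},z\rangle$. Taking
$p=z$ in \eqref{pyth} therefore shows that $x_n\to z$. Now \eqref{pyth} reads
\[
\|z-p\|^2+\|z\|^2\le\|p\|^2\quad\forall p\in S,
\]
so $z$ is the unique element of minimum norm of $S$.
\end{proof}

\begin{remark}\upshape
(i) Several parts of the proof in \cite{BM} have no counterpart above: the separate
induction for boundedness, the closedness and convexity of $S$, the projection theorem
with its variational characterization, and the proof by contradiction that
$\limsup_n\langle-\bar x,x_n-\bar x\rangle\le0$. Xu's lemma, which is quoted there, is
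reduced to Lemma~\ref{rec}.

(ii) The ingredients have the following origins. The recursion for $\|x_{n+1}-x_n\|$ is
the standard one (see \cite{W,X,BM,C1}); we have only shortened its derivation, and the
passage to the residual, by working with $U_n$. For the exact solutions $z_t$ of the
Tikhonov regularized problems, the inequality $\|z_t-p\|^2+\|z_t\|^2\le\|p\|^2$ is
classical, as is the idea of inserting a weak cluster point for $p$. This goes back to
the work of Browder \cite{B} and Halpern \cite{H}; see the proof of \cite[Lemma~2]{Ch}
for this form of the inequality. The expansion in Lemma~\ref{key} has a well-known
counterpart for Halpern iterations in geodesic spaces \cite{S,CP,KS}, and \cite{KS}
combines it with the lower semicontinuity of the distance to the anchor. In these works
it is applied at the end of the proof, to a limit point which has been constructed
beforehand. Our simplification consists in establishing \eqref{pyth} at the outset and
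for all $p\in S$, so that the classical argument for $z_t$ applies to the iterates
themselves.

(iii) Inequality \eqref{pyth} uses none of the three summability hypotheses. Even
without them, the choice $p=\operatorname P_S(0)$ shows that
$x_n\to\operatorname P_S(0)$ if and only if
$\liminf_n\|x_n\|\ge\|\operatorname P_S(0)\|$.
\end{remark}

\section{A strongly convergent algorithm with oscillating relaxation parameters}
\label{sec3}

The condition $\sum_{n\ge0}|\lambda_{n+1}-\lambda_n|<+\infty$ entered the proof only
through the estimate for $\|x_{n+1}-x_n\|$. For a single operator it is known to be
unnecessary when $(\lambda_n)_{n\ge0}$ stays in a compact subinterval of $(0,1)$ (see
\cite{YZL}). We show that it is never necessary. To this end we follow the residual of
the regularized operator $T_n(\beta_n\,\cdot)$, a type of quantity which is also used in
\cite{Ch}.

\begin{theorem}\label{free}
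Both assertions of Theorem~\ref{main} remain true if (ii) is replaced by the weaker
condition that $\lambda_n\in(0,1]$ for all $n\ge0$ and $\liminf_n\lambda_n>0$.
\end{theorem}

\begin{proof}
The first and the last paragraph of the proof of Theorem~\ref{main} apply unchanged, so
it suffices to prove that $\|x_n-T_nx_n\|\to0$. Set $y_n:=\beta_nx_n$, $t_n:=T_ny_n$ and
$w_n:=\|x_n-t_n\|$. These sequences are bounded, as is $(x_n)_{n\ge0}$. Since
$\|x_n-T_nx_n\|\le w_n+(1-\beta_n)\|x_n\|$, we only have to show that $w_n\to0$.

The numbers
$\delta_n:=|\beta_{n+1}-\beta_n|\,\|x_{n+1}\|+\|T_{n+1}y_n-T_ny_n\|$
are summable by (i) and (iii), and the nonexpansiveness of $T_{n+1}$ gives
$\|t_{n+1}-t_n\|\le\beta_n\|x_{n+1}-x_n\|+\delta_n$. As
$x_{n+1}-t_n=(1-\lambda_n)(y_n-t_n)$, it follows that
\begin{equation}\label{w}
w_{n+1}\le s_n+\delta_n,\quad\text{where }\
s_n:=(1-\lambda_n)\|y_n-t_n\|+\beta_n\|x_{n+1}-x_n\|.
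\end{equation}
We apply the identity
$\|(1-\lambda)a+\lambda b\|^2+\lambda(1-\lambda)\|a-b\|^2
=(1-\lambda)\|a\|^2+\lambda\|b\|^2$
to $a=y_n-x_n$, $b=t_n-x_n$ and $\lambda=\lambda_n$. After division by $\lambda_n$ it
becomes
\[
(1-\lambda_n)\|y_n-t_n\|^2+\frac{\|x_{n+1}-x_n\|^2}{\lambda_n}
=w_n^2+\frac{1-\lambda_n}{\lambda_n}(1-\beta_n)^2\|x_n\|^2 .
\]
By the Cauchy-Schwarz inequality in $\mathbb R^2$, $s_n^2$ is at most
$1-\lambda_n+\lambda_n\beta_n^2$ times the left-hand side. This factor does not exceed
$1-\theta_n$, where $\theta_n:=\lambda_n(1-\beta_n)\in[0,1]$. Therefore
\[
s_n^2\le(1-\theta_n)w_n^2+\theta_n\,\frac{(1-\beta_n)\|x_n\|^2}{\lambda_n^2}.
\]
The last fraction tends to $0$. Given $\eta>0$, squaring \eqref{w} thus yields, for all
large $n$,
\[
w_{n+1}^2-\eta\le(1-\theta_n)(w_n^2-\eta)+(2s_n+\delta_n)\delta_n .
\]
Here $\sum_{n\ge0}\theta_n=+\infty$, and the last term is summable because
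$(s_n)_{n\ge0}$ is bounded. Lemma~\ref{rec} gives $\limsup_n w_n^2\le\eta$. Since
$\eta>0$ was arbitrary, $w_n\to0$.
\end{proof}

\begin{remark}\upshape
The results on averaged operators and on the forward-backward algorithm with variable
step sizes in \cite[Corollary~1 and Theorem~2]{BM} are deduced there from
Theorem~\ref{main}. In these deductions the bounded variation of $(\lambda_n)_{n\ge0}$
serves only to verify hypothesis (ii). By Theorem~\ref{free}, it can be omitted from
both results.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BC} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator
Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{BCM} R.I. Bo\c{t}, E.R. Csetnek, D. Meier, \emph{Inducing strong convergence
into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces},
Optim. Methods Softw. 34 (2019), 489--514.

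\bibitem{BM} R.I. Bo\c{t}, D. Meier, \emph{A strongly convergent
Krasnosel'ski\v{\i}-Mann-type algorithm for finding a common fixed point of a countably
infinite family of nonexpansive operators in Hilbert spaces}, J. Comput. Appl. Math. 395
(2021), 113589. Results are numbered as in the preprint arXiv:1911.11656 of November
2019.

\bibitem{B} F.E. Browder, \emph{Convergence of approximants to fixed points of
nonexpansive nonlinear mappings in Banach spaces}, Arch. Rational Mech. Anal. 24 (1967),
82--90.

\bibitem{Ch} Z. Chen, \emph{A unifying view of anchoring via operator-side Tikhonov
regularization}, arXiv:2605.30905, 2026.

\bibitem{C1} H. Cheval, \emph{Rates of asymptotic regularity of the Tikhonov-Mann
iteration for families of mappings}, arXiv:2304.11366, 2023.

\bibitem{C2} H. Cheval, \emph{Quantitative metastability of the Tikhonov-Mann iteration
for countable families of mappings}, arXiv:2406.03429, 2024.

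\bibitem{CKL} H. Cheval, U. Kohlenbach, L. Leu\c{s}tean, \emph{On modified Halpern and
Tikhonov-Mann iterations}, J. Optim. Theory Appl. 197 (2023), 233--251.

\bibitem{CP} A. Cuntavepanit, B. Panyanak, \emph{Strong convergence of modified Halpern
iterations in CAT(0) spaces}, Fixed Point Theory Appl. 2011, Article ID 869458.

\bibitem{DP} B. Dinis, P. Pinto, \emph{On the convergence of algorithms with Tikhonov
regularization terms}, Optim. Lett. 15 (2021), 1263--1276.

\bibitem{H} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc.
73 (1967), 957--961.

\bibitem{KS} Y. Kimura, K. Sat\^o, \emph{Halpern iteration for strongly
quasinonexpansive mappings on a geodesic space with curvature bounded above by one},
Fixed Point Theory Appl. 2013, Article 7.

\bibitem{S} S. Saejung, \emph{Halpern's iteration in CAT(0) spaces}, Fixed Point Theory
Appl. 2010, Article ID 471781.

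\bibitem{W} R. Wittmann, \emph{Approximation of fixed points of nonexpansive mappings},
Arch. Math. 58 (1992), 486--491.

\bibitem{X} H.-K. Xu, \emph{Iterative algorithms for nonlinear operators}, J. London
Math. Soc. 66 (2002), 240--256.

\bibitem{YZL} Y. Yao, H. Zhou, Y.-C. Liou, \emph{Strong convergence of a modified
Krasnoselski-Mann iterative algorithm for non-expansive mappings}, J. Appl. Math.
Comput. 29 (2009), 383--389.

\end{thebibliography}

\end{document}
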